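\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\Sig}{\Sigma_2^{\mathrm P}}

\begin{document}

\title{The $p$-Maxian Problem and Its Inverse on Networks with and without a $K_4$ Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-maxian problem asks for $p$ facilities that maximize the weighted sum of distances from the vertices to their farthest facilities. Weights and lengths are non-negative, and $p$ is part of the input. On trees, the problem and its inverse are governed by a longest path. We show that on series-parallel networks, i.e.\ those without a $K_4$ minor, this role is played by a triangulated polygon. On such a network with $n$ vertices, a $p$-maxian can be found in $O(pn^4)$ time if the facilities are vertices, and in $O(pn^8)$ time if they may lie on edges. There, the inverse problem with variable vertex weights is polynomial under $l_1$-norm, Chebyshev norm and bottleneck Hamming distance, and the one with variable edge lengths is in $NP$. Conversely, fix any connected graph with a $K_4$ minor. On the networks obtained from it by subdividing edges and attaching leaves, the $p$-maxian problem is strongly $NP$-hard, and feasibility of the inverse problem with variable edge lengths is $\Sig$-complete.\\

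keywords: Location problem; $p$-Maxian; Inverse optimization; Series-parallel graph; Cactus.
\end{abstract}

\section{Introduction}

An inverse location problem asks for the cheapest change of a network that makes given facilities optimal. To solve it, one first needs a way to recognize optimal facilities. We study this question for the \textit{$p$-maxian} problem, a model for locating obnoxious facilities. The problem is $NP$-hard on general networks, see the account in \cite{FZ}.

For the classical problem, Church and Garfinkel \cite{CG} treated one facility on a general network. Burkard et al.\ \cite{BFK} proved that for $p\ge2$ the two ends of a longest path of a tree already attain the optimum, which gives a linear time algorithm. Kang and Cheng solved the problem on block graphs \cite{KC} and on interval graphs \cite{CK}, in both cases with unit edge lengths. For cacti with arbitrary lengths, Kang et al.\ \cite{KBSN} gave an $O(n^2)$ algorithm for $p=2$. To our knowledge, no polynomial algorithm for unbounded $p$ was known even on cacti. In related work, Grimm \cite{Grimm} answered farthest-point queries on two-terminal series-parallel networks, and Kluk et al.\ \cite{Kluk} constructed small sets that approximate all farthest distances in planar networks.

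For the inverse problem with variable edge lengths and $p=1$, Gassner \cite{Gassner} obtained an $O(n\log n)$ algorithm on trees and weak $NP$-hardness on series-parallel graphs. Nguyen \cite{Nguyen} treated $p\ge2$ on trees under several cost functions, and Alizadeh et al.\ \cite{AAB} gave combinatorial algorithms on trees when lengths are only increased or only reduced. The starting point of \cite{Nguyen} is an optimality criterion: for positive weights, two vertices form a $2$-maxian exactly if they span a longest path. That paper closes by proposing cacti, interval graphs and block graphs for further study. General $\Sig$-hardness results for partial inverse problems with linear objectives appeared in \cite{Partial}.

In this paper we determine how far beyond trees an efficient optimality criterion exists. Trees are generated from one vertex by attaching leaves and subdividing edges. Let $\mathcal G$ be any class of connected graphs closed under these two operations, and let $p$ be part of the input. We prove the following dichotomy, both for facilities at vertices and for facilities anywhere on the edges.
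\begin{center}
\begin{tabular}{l|c|c}
 & all graphs in $\mathcal G$ are & \\
 & series-parallel & otherwise\\ \hline
finding a $p$-maxian & polynomial & strongly $NP$-hard\\
recognizing a $p$-maxian & polynomial & co$NP$-complete\\
inverse, variable weights & polynomial & co$NP$-hard\\
inverse, variable lengths & in $NP$ & $\Sig$-complete
\end{tabular}
\end{center}
The third row refers to $l_1$-norm, Chebyshev norm and bottleneck Hamming distance. The last row also covers weighted sum Hamming distance. The positive results apply to every series-parallel network, in particular to cacti and outerplanar networks. Hardness already occurs on trees with three additional edges.

The usual dynamic program for bounded treewidth does not apply directly. Across a two-vertex separator, a farthest distance is a maximum of minima, and it can depend on any number of facilities. We follow instead an analogy with the Euclidean plane, where the farthest-point Voronoi diagram is a tree and its dual is a triangulated polygon \cite{SH}. Mehlhorn et al.\ \cite{MMR} derived this tree structure for abstract diagrams in the plane from axioms on the nearest-point cells. Dynamic programming over triangulated polygons is classical \cite{Klincsek} and has been used for location problems on points in convex position \cite{TW}. Our main step is to find the same structure in every series-parallel network.

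Section \ref{sec1} formulates the problems. Section \ref{sec2} contains the structure theorem and the algorithm. Section \ref{sec3} gives the optimality criterion and treats variable vertex weights. Section \ref{sec4} treats variable edge lengths and proves all hardness results by one construction.

\section{The $p$-maxian problem on networks}\label{sec1}

Let $G=(V,E)$ be a simple connected graph with $n$ vertices, rational weights $w_v\ge0$ and rational lengths $\ell_e\ge0$. Let $d$ be the shortest path distance. A \textit{$p$-maxian} is a nonempty set $X$ of at most $p$ facilities that maximizes
\[
F(X)=\sum_{v\in V}w_v\max_{x\in X}d(v,x).
\]
In the \textit{vertex version} the facilities are vertices. In the \textit{absolute version} they are arbitrary points on the edges. We abbreviate $\{a,b,c\}$ to $abc$, and similarly for other small sets. We call $G$ \textit{series-parallel} if it has no $K_4$ minor.

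The two versions have the same optimum on trees, but they differ already on a triangle. For a vertex $v$ and an edge $st$, the \textit{bottleneck point} is the point of $st$ at distance $(d(v,t)+\ell_{st}-d(v,s))/2$ from $s$ along the edge. The following fact is standard, see \cite{CG} for $p=1$.

\begin{prop}\label{finite}
The absolute version has an optimal solution consisting of vertices and bottleneck points.
\end{prop}
\begin{proof}
Between two consecutive such points on an edge, every function $d(v,\cdot)$ is affine. Hence $F$ is convex in the position of one facility there, and this facility can be moved to one of the two points without loss.
\end{proof}

In the \textit{inverse $p$-maxian problem} we are also given a set $S$ of $p$ vertices. The variable parameters $u_i$ are either the edge lengths or the vertex weights. We look for new values $\tilde u_i$ with the following properties.
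\begin{enumerate}
\item $S$ is a $p$-maxian for the new values.
\item Each $\tilde u_i$ lies in a given bounded closed interval of non-negative numbers that contains $u_i$.
\item The cost is minimum.
\end{enumerate}
For given $c_i\ge0$, the cost is $\sum_i c_i|\tilde u_i-u_i|$ under $l_1$-norm and $\max_i c_i|\tilde u_i-u_i|$ under Chebyshev norm. Under weighted sum and bottleneck Hamming distance it is the sum and the maximum, respectively, of the $c_i$ with $\tilde u_i\ne u_i$. The decision version asks whether 1 and 2 can be met within a given budget.

\section{The problem on series-parallel networks}\label{sec2}

Let $G$ be series-parallel. For the absolute version, we first make all bottleneck points vertices of weight zero. As $|E|=O(n)$, Proposition \ref{finite} leaves a vertex problem on $O(n^2)$ vertices. In both versions we then contract the edges of length zero, add up the weights of merged vertices, delete loops, and keep a shortest edge among parallel ones. These steps create no $K_4$ minor. So in this section we consider the vertex version with positive lengths on $N$ vertices. We may assume $N\ge3$ and $p\le N$.

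A \textit{$2$-tree} is built from a triangle by repeatedly joining a new vertex to both ends of an existing edge. The graph $G$ is a spanning subgraph of a $2$-tree $K$, which can be found in linear time \cite{WC}. Distances are always measured in $G$. The words \textit{connected}, \textit{adjacent} and \textit{triangle} refer to $K$, and two disjoint sets are adjacent if an edge of $K$ joins them.

Number the vertices. Write $x<_vy$ if $d(v,x)<d(v,y)$, or if these distances are equal and $x$ has the smaller number. For $a\in A\subseteq V$, the \textit{cell} $V_A(a)$ is the set of vertices $v$ for which $a$ is the first element of $A$ in the order $<_v$. The cells of $A$ partition $V$, and they can only shrink when $A$ grows. Note that they are cells of nearest facilities, although $F$ involves the farthest ones.

\begin{lem}\label{cells}
The cell $V_A(a)$ contains $a$ and is connected.
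\end{lem}
\begin{proof}
It contains $a$ as the lengths are positive. Let $v\in V_A(a)$, let $u$ lie on a shortest path from $v$ to $a$, and let $b\in A\setminus\{a\}$. Then
\[
d(u,b)\ge d(v,b)-d(v,u)\ge d(v,a)-d(v,u)=d(u,a).
\]
Equality forces $d(v,b)=d(v,a)$, and then $a$ has the smaller number. Thus $u\in V_A(a)$.
\end{proof}

For $a\ne b$, the \textit{bisector} $B_{ab}$ is the set of edges of $K$ between $V_{ab}(a)$ and $V_{ab}(b)$. A triangle that meets both cells contains exactly two of these edges. We view $B_{ab}$ as a graph, whose \textit{nodes} are these edges and whose \textit{links} are these triangles.

\begin{lem}\label{twotree}
\begin{enumerate}
\item[(i)] Given three disjoint connected sets, at most one triangle meets all of them. There is such a triangle if and only if the sets are pairwise adjacent.
\item[(ii)] $B_{ab}$ is a tree. A connected set that meets two of its nodes meets every node on the path between them.
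\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal T$ be the incidence graph between the edges and the triangles of $K$. By induction on the construction of $K$, it is a tree, and the edges and triangles containing a given vertex form a subtree. Hence those meeting a connected set $R$ form a subtree $\mathcal T_R$.

(i) The intersection of the three subtrees is connected and contains no edge of $K$. So it is empty or a single triangle. If the sets are pairwise adjacent, the subtrees intersect pairwise and thus have a common element by the Helly property. The converse is clear.

(ii) The subtrees of the two cells intersect in a tree. This tree is $B_{ab}$ with every link subdivided once. The second claim holds since $\mathcal T_R$ is a subtree.
\end{proof}

For $z\notin\{a,b\}$, let $B_{ab}(z)$ be the set of nodes of $B_{ab}$ with no vertex in $V_{abz}(z)$. This is the part of the bisector that survives when $z$ is added. If $A=\{a,b\}\cup Z$ with $Z$ nonempty and disjoint from $\{a,b\}$, then
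\begin{equation}\label{inter}
\text{the edges between $V_A(a)$ and $V_A(b)$ form the set }\bigcap_{z\in Z}B_{ab}(z).
\end{equation}
We call a triple $abc$ \textit{proper} if its three cells are pairwise adjacent. In this case $\Delta(abc)$ denotes the unique triangle that meets all three cells.

\begin{lem}\label{half}
\begin{enumerate}
\item[(i)] If $abz$ is proper, then $\Delta(abz)$ is a link of $B_{ab}$, and $B_{ab}(z)$ is one of the two components left by deleting it. Otherwise $B_{ab}(z)$ is empty or all of $B_{ab}$.
\item[(ii)] If a vertex $v$ satisfies $a<_vz$ and $b<_vz$ for all $z$ in a nonempty set $Z$, then $\bigcap_{z\in Z}B_{ab}(z)\ne\emptyset$.
\item[(iii)] No three of the sets $B_{ab}(z)$ are nonempty and pairwise disjoint.
\end{enumerate}
\end{lem}
\begin{proof}
(i) A link has exactly one end in $B_{ab}(z)$ if and only if one of its edges joins $V_{abz}(a)$ to $V_{abz}(b)$ and its third vertex lies in $V_{abz}(z)$. By Lemma \ref{twotree}(i), there is one such link if $abz$ is proper, and none otherwise. The claim follows as $B_{ab}$ is a tree.

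(ii) Assume $a<_vb$ and put $A=\{a,b\}\cup Z$. The connected set $V_{\{b\}\cup Z}(b)$ is contained in $V_A(a)\cup V_A(b)$. It contains $v\in V_A(a)$ and $b\in V_A(b)$. So these two cells are adjacent, and \eqref{inter} applies.

(iii) Suppose $z_1,z_2,z_3$ give three such sets. Choose $e_i\in B_{ab}(z_i)$, and let $e$ be the node common to the three paths of $B_{ab}$ between them. By (i), the complement of $B_{ab}(z_i)$ is a subtree. It contains the other two chosen nodes, and hence $e$. Write $e=st$ with $s\in V_{ab}(a)$ and $t\in V_{ab}(b)$. For each $i$, one of $s,t$ lies in $V_{abz_i}(z_i)$. By symmetry we may assume that $s$ does for $i=1,2$. Then $V_{abz_1}(a)\cup V_{abz_2}(a)$ is connected and meets $e_1$ and $e_2$, but contains neither $s$ nor $t$. This contradicts Lemma \ref{twotree}(ii).
\end{proof}

\begin{defi}(Cap)\\
For a proper triple $abc$, the cap on the side $ab$ is
\[
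D(ab|c)=\{z\in V\setminus\{a,b,c\}:\ B_{ab}(z)\ne\emptyset,\ B_{ab}(z)\cap B_{ab}(c)=\emptyset\}.
\]
\end{defi}

The Euclidean counterpart of $D(ab|c)$ is the part of the disk through $a,b,c$ that the chord $ab$ separates from $c$. We next show that caps are nested, and that different caps of a triple contribute independently to $F$.

\begin{lem}\label{nest}(Nesting)\\
Let $abc$ be proper.
\begin{enumerate}
\item[(i)] If $z\in D(ac|b)\cup D(bc|a)$, then $\emptyset\ne B_{ab}(z)\subseteq B_{ab}(c)$. In particular, the three caps of $abc$ are pairwise disjoint.
\item[(ii)] If $z\in D(ab|c)$, then $abz$ is proper and $D(az|b)\cup D(bz|a)\subseteq D(ab|c)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Assume $z\in D(ac|b)$ and put $A=abcz$. By \eqref{inter}, $V_A(a)$ is not adjacent to $V_A(c)$. Suppose it is not adjacent to $V_A(b)$ either. Then all its outside neighbours lie in $V_A(z)\subseteq V_{acz}(z)$. The connected set $V_{acz}(a)$ contains $V_A(a)$ and avoids these neighbours, so it equals $V_A(a)$. It is therefore not adjacent to $V_{acz}(c)$, contrary to $B_{ac}(z)\ne\emptyset$. Hence $V_A(a)$ and $V_A(b)$ are adjacent, that is, $B_{ab}(z)$ meets $B_{ab}(c)$.

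Suppose the subtree $B_{ab}(z)$ is not contained in $B_{ab}(c)$. Then it contains both ends of the link $\Delta(abc)$. So no vertex of this triangle lies in $V_{abz}(z)\supseteq V_A(z)$. Its vertices thus lie in $V_A(a)$, $V_A(b)$ and $V_A(c)$, one in each. This makes $V_A(a)$ adjacent to $V_A(c)$, a contradiction.

(ii) The set $B_{ab}(z)$ is neither empty nor all of $B_{ab}$, so $abz$ is proper. For $y\in D(az|b)\cup D(bz|a)$, part (i) gives $\emptyset\ne B_{ab}(y)\subseteq B_{ab}(z)$. The last set is disjoint from $B_{ab}(c)$. Hence $y\ne c$ and $y\in D(ab|c)$.
\end{proof}

Let $\Phi_{ab}(Y)=F(\{a,b\}\cup Y)-F(ab)$ be the gain of a set $Y$ over the pair $ab$.

\begin{lem}\label{add}(Additivity)\\
Let $abc$ be proper, $Y_1\subseteq D(ab|c)$, $Y_2\subseteq D(ac|b)$ and $Y_3\subseteq D(bc|a)$. Then
\[
F(\{a,b,c\}\cup Y_1\cup Y_2\cup Y_3)=F(abc)+\Phi_{ab}(Y_1)+\Phi_{ac}(Y_2)+\Phi_{bc}(Y_3).
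\]
\end{lem}
\begin{proof}
Put $Z=\{c\}\cup Y_2\cup Y_3$. By Lemma \ref{nest}(i), $B_{ab}(y)\cap B_{ab}(z)=\emptyset$ for all $y\in Y_1$ and $z\in Z$. Fix a vertex $v$. By Lemma \ref{half}(ii), one of the sets $Y_1$ and $Z$ has no element that follows both $a$ and $b$ in $<_v$. Adding this set does not change the farthest distance from $v$ once $a$ and $b$ are present. Summing over $v$ gives $\Phi_{ab}(Y_1\cup Z)=\Phi_{ab}(Y_1)+\Phi_{ab}(Z)$. So deleting $Y_1$ lowers $F$ by exactly $\Phi_{ab}(Y_1)$. Now delete $Y_2$ and $Y_3$ in the same way.
\end{proof}

An element of $X$ is \textit{essential} in $X$ if it is the last element of $X$ in some order $<_v$. Deleting an inessential element does not change $F(X)$. An essential element stays essential in every subset that contains it.

\begin{lem}\label{split}(Splitting)\\
Let $a\ne b$, and let $Y\subseteq V\setminus\{a,b\}$ be nonempty, with every $y\in Y$ essential in $\{a,b\}\cup Y$.
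\begin{enumerate}
\item[(i)] If some node $e_0$ of $B_{ab}$ lies in no set $B_{ab}(y)$ with $y\in Y$, then there is $z\in Y$ such that $abz$ is proper and its three caps cover $Y\setminus\{z\}$.
\item[(ii)] If $Y\subseteq D(ab|c)$ for a proper triple $abc$, then there is $z\in Y$ with $Y\setminus\{z\}\subseteq D(az|b)\cup D(bz|a)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Since the elements of $Y$ are essential, Lemma \ref{half}(ii) gives
\begin{equation}\label{nonempty}
B_{xx'}(y)\ne\emptyset\quad\text{for $y\in Y$ and any two other elements $x,x'$ of $\{a,b\}\cup Y$.}
\end{equation}
Root $B_{ab}$ at $e_0$. By Lemma \ref{half}(i), each triple $aby$ is proper, and $B_{ab}(y)$ consists of one node and all its descendants. Any two of these sets are thus nested or disjoint. Let $B^*$ be an inclusion-maximal one. Let $s_as_b$ be its top node, with $s_a\in V_{ab}(a)$, and let $\Delta=\{s_a,s_b,s\}$ be the link above this node. Whenever $B_{ab}(y)=B^*$, we have $\Delta(aby)=\Delta$ and $s\in V_{aby}(y)$. Among these elements $y$, let $z$ be the last one in $<_s$.

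Take $y\in Y\setminus\{z\}$. If $B_{ab}(y)$ is disjoint from $B^*$, then $y\in D(ab|z)$. Otherwise $B_{ab}(y)\subseteq B^*$. Put $A=abzy$. We claim that $V_A(y)$ meets $\Delta$.
\begin{itemize}
\item If $B_{ab}(y)=B^*$, then $y<_sz$, and so $s\in V_A(y)$.
\item If $B_{ab}(y)\ne B^*$, then $s_as_b\notin B_{ab}(y)$, so $y<_{s_a}a$ or $y<_{s_b}b$. Since $s_a\in V_{abz}(a)$ and $s_b\in V_{abz}(b)$, one of $s_a,s_b$ lies in $V_A(y)$.
\end{itemize}
A triangle meeting $V_A(a)$, $V_A(b)$ and $V_A(z)$ would also meet the three cells of $abz$ and so equal $\Delta$. The claim excludes this. By Lemma \ref{twotree}(i), two of these three cells are not adjacent. The cells $V_A(a)$ and $V_A(b)$ are adjacent by \eqref{inter}. Hence $B_{az}(y)\cap B_{az}(b)=\emptyset$ or $B_{bz}(y)\cap B_{bz}(a)=\emptyset$. With \eqref{nonempty} we get $y\in D(az|b)\cup D(bz|a)$.

(ii) Apply (i) with any $e_0\in B_{ab}(c)$. If some $y\in Y$ were in $D(ab|z)$, the sets $B_{ab}(c)$, $B_{ab}(z)$ and $B_{ab}(y)$ would contradict Lemma \ref{half}(iii).
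\end{proof}

We can now describe what replaces the longest path of a tree.

\begin{theo}\label{structure}(Polygon structure)\\
Let $X$ be a set of at least three vertices of a series-parallel network with positive lengths, all of them essential in $X$. Then $X$ contains a proper triple whose caps cover the rest of $X$. Moreover, there is a triangulated polygon with corner set $X$ such that, for all vertex weights,
\[
F(X)=\sum_{\text{triangles }abc}F(abc)-\sum_{\text{diagonals }ab}F(ab),
\]
where the sums run over the triangles and diagonals of this polygon.
\end{theo}
\begin{proof}
The last element of $X$ is not the same in all orders $<_v$. So it differs at the two ends of some edge $st$. Let $b$ be the last element in $<_s$. The set $\{y\in X:b<_ty\}$ is nonempty. Let $a$ be its last element in $<_s$. Then $a<_sb$ and $b<_ta$, so $st\in B_{ab}$. Every other $y\in X$ satisfies $y<_tb$ or $y<_sa$, so $st\notin B_{ab}(y)$. Lemma \ref{split}(i) now gives the triple.

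We start the polygon with this triple and apply Lemma \ref{add}. Suppose a side $ab$ carries a nonempty set $Y$ of remaining elements in its cap. Choose $z$ by Lemma \ref{split}(ii) and attach the triangle $abz$ to this side. Lemma \ref{add} gives
\begin{equation}\label{step}
\Phi_{ab}(Y)=F(abz)-F(ab)+\Phi_{az}(Y\cap D(az|b))+\Phi_{bz}(Y\cap D(bz|a)).
\end{equation}
The two sets on the right partition $Y\setminus\{z\}$, and we continue with them on the sides $az$ and $bz$.
\end{proof}

The algorithm has two phases.\\

\textbf{Phase 1:} \textit{Compute the caps.}\\

Once all distances are known, we compute $F$ on each set of at most three vertices, and each set $B_{ab}(z)$, in $O(N)$ time. Number the nodes of $B_{ab}$ in depth-first order. By Lemma \ref{half}(i), every $B_{ab}(z)$ is a cyclic interval of numbers, so disjointness can be tested in constant time. All proper triples and their caps are thus found in $O(N^4)$ time.\\

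\textbf{Phase 2:} \textit{Fill the caps optimally.}\\

For a proper triple $abc$ and $0\le k\le p$, let
\[
g_k(ab|c)=\max\{\Phi_{ab}(Y):Y\subseteq D(ab|c),\ |Y|\le k\}.
\]
We claim that $g_k(ab|c)$ is the maximum of $0$ and the numbers
\begin{equation}\label{rec}
F(abz)-F(ab)+g_i(az|b)+g_j(bz|a),\qquad z\in D(ab|c),\quad i+j=k-1.
\end{equation}
Here and below all subscripts are non-negative integers. Indeed, $z$ together with optimal sets for the last two terms is a subset of $D(ab|c)$ by Lemma \ref{nest}(ii). It has at most $k$ elements, and its gain is \eqref{rec} by Lemma \ref{add}. Conversely, take an optimal $Y$ of least size. If it is nonempty, all its elements are essential in $\{a,b\}\cup Y$. Then Lemma \ref{split}(ii) gives \eqref{step}, and this is at most one of the numbers \eqref{rec}.

The optimal value of the $p$-maxian problem is the maximum of the values $F(A)$ with $1\le|A|\le\min\{2,p\}$ and the numbers
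\begin{equation}\label{top}
F(abc)+g_i(ab|c)+g_j(ac|b)+g_k(bc|a),\qquad abc\text{ proper},\quad i+j+k=p-3.
\end{equation}
Each number \eqref{top} is the value of a feasible set by Lemma \ref{add}. Conversely, a $p$-maxian of least size has only essential elements. If it has at least three, Theorem \ref{structure} and Lemma \ref{add} bound its value by a number \eqref{top}.

We evaluate \eqref{rec} for increasing $k$. Maximizing first over $i$, for each $a,b,z,k$, takes $O(p^2N^3)$ time in total. Maximizing then over $z$, for each $a,b,c,k$, takes $O(pN^4)$ time. There are $O(p^2N^3)$ numbers \eqref{top}, and backtracking yields an optimal set. As $p\le N$, we have proved our main result.

\begin{theo}\label{main}
On a series-parallel network with $n$ vertices and non-negative weights and lengths, a $p$-maxian can be found with $O(pn^4)$ arithmetic operations in the vertex version and $O(pn^8)$ in the absolute version.
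\end{theo}

\section{The inverse problem with variable vertex weights}\label{sec3}

We keep the notation of Section \ref{sec2} and write the recursion as a system of inequalities, a standard device \cite{MRC}.

\begin{cor}\label{crit}($p$-Maxian criterion)\\
A set $S$ of $p$ vertices of a series-parallel network is a $p$-maxian if and only if there are numbers $\gamma_k(ab|c)\ge0$, for all proper triples and $0\le k\le p$, such that
\begin{align*}
\gamma_k(ab|c)&\ge F(abz)-F(ab)+\gamma_i(az|b)+\gamma_j(bz|a),\\
F(S)&\ge F(abc)+\gamma_i(ab|c)+\gamma_j(ac|b)+\gamma_k(bc|a),\\
F(S)&\ge F(A).
\end{align*}
The first line ranges over the indices in \eqref{rec}, the second over those in \eqref{top}, and the third over all $A$ with $1\le|A|\le\min\{2,p\}$.
\end{cor}
\begin{proof}
If $S$ is optimal, take $\gamma=g$. Conversely, the first line gives $\gamma_k\ge g_k$ by induction on $k$. The other lines then show that $F(S)$ is at least the optimal value.
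\end{proof}

The bottleneck points, the proper triples and the caps do not depend on the weights, and every value of $F$ is linear in the weights. So Corollary \ref{crit} is a system of $O(p^2N^4)$ linear inequalities in the new weights $\tilde w$ and in $\gamma$. We add the bounds on $\tilde w$. Minimizing the $l_1$-norm or the Chebyshev norm is then a linear program of polynomial size. Under bottleneck Hamming distance the optimal cost is $0$ or one of the $c_v$. For each such value we fix the weights of all more expensive vertices and test the system for feasibility.

\begin{theo}\label{weights}
On series-parallel networks, both versions of the inverse $p$-maxian problem with variable vertex weights can be solved in polynomial time under $l_1$-norm, Chebyshev norm and bottleneck Hamming distance.
\end{theo}

\section{The inverse problem with variable edge lengths}\label{sec4}

\begin{prop}\label{member}
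Under each of the four cost functions, the decision version of the inverse $p$-maxian problem with variable edge lengths is in $\Sig$. On series-parallel networks it is in $NP$.
\end{prop}
\begin{proof}
Take a solution within the budget. The candidate facilities are the vertices and, in the absolute version, one bottleneck point for each vertex and edge. For this solution, record a shortest path between any two vertices. Record also, for every vertex, the end of the edge through which it reaches each bottleneck point, and an order of the candidates by distance.

The lengths consistent with this record are described by weak linear inequalities. For these lengths, $F(X)$ is a linear function for every set $X$ of candidates. Add the bounds and all inequalities $F(S)\ge F(X)$ with $|X|\le p$. For the two norms, add the budget as a family of linear inequalities. For the Hamming distances, fix the edges that the solution leaves unchanged. We obtain a nonempty polytope of solutions, and each defining inequality has polynomial encoding length. A vertex of the polytope is determined by $|E|$ of them and so has polynomial size.

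We guess this vertex. Optimality of $S$ is then a co$NP$ condition by Proposition \ref{finite}. On series-parallel networks it is decided by Theorem \ref{main}.
\end{proof}

Now fix a connected graph $H$ with a $K_4$ minor. Let $\varphi(x,y)$ be a formula in 3-CNF, where $x=(x_1,\ldots,x_m)$. We call $\varphi$ a \textit{yes-instance} if $\varphi(\xi,y)$ is unsatisfiable for some assignment $\xi$ of $x$. Deciding this is $\Sig$-complete \cite{Stockmeyer}, and it is co$NP$-complete for $m=0$. We encode this problem in three steps.\\

\textbf{Step 1:} \textit{Give scores to the assignments.}\\

Take a new variable $\zeta$. Let $\psi$ consist of the clauses $\neg\zeta\vee C$, for all clauses $C$ of $\varphi$, and $\zeta\vee\neg x_i$, for all $i$. An assignment satisfies $\psi$ exactly if either $\zeta$ and $\varphi$ are true, or $\zeta$ and all $x_i$ are false. Let $\sigma_0$ set all variables to false.

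A \textit{probe} has a height $h$ and one or two \textit{readings}. A reading consists of a literal and a threshold $\theta$, and its value is $\max\{\theta-h,0\}$. For $t\in[0,4]^m$ we use the following probes:
\begin{itemize}
\item for each $i$, one of height $t_i$ with the readings $(x_i,4)$ and $(\neg\zeta,2)$;
\item for each $i$, one of height $0$ with the reading $(\neg x_i,2)$;
\item one of height $0$ with the reading $(\zeta,1)$.
\end{itemize}
The \textit{score} of an assignment is the total value of the readings whose literal is true.

\begin{lem}\label{score}
$\varphi$ is a yes-instance if and only if, for some $t\in[0,4]^m$, $\sigma_0$ has maximum score among the assignments satisfying $\psi$.
\end{lem}
\begin{proof}
A satisfying assignment with $\zeta$ false has score $\sum_i\max\{4-t_i,2\}$. One with $\zeta$ true has score
\[
1+\sum_{x_i\text{ true}}(4-t_i)+\sum_{x_i\text{ false}}2.
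\]
Suppose $\sigma_0$ has maximum score, and let $\xi_i$ be true exactly if $t_i\le2$. A solution of $\varphi(\xi,y)$ would beat $\sigma_0$ by $1$, so there is none. Conversely, let $\varphi(\xi,y)$ be unsatisfiable. Put $t_i=0$ if $\xi_i$ is true and $t_i=4$ otherwise. A satisfying assignment with $\zeta$ true has $x_i\ne\xi_i$ for some $i$. Compared with $\sigma_0$, it gains $1$ and loses at least $2$.
\end{proof}

\textbf{Step 2:} \textit{Pass to vertex covers of a graph on a grid.}\\

This step uses standard gadgets \cite{GJ,Lichtenstein}. Split every clause with four literals by a new variable. Draw the graph that joins each variable to the clauses and probes in which it occurs. Lichtenstein's crossover \cite{Lichtenstein} is a fixed formula with at most three literals per clause. Its incidence graph is planar, with variables $u,v,u',v'$ in this order on the outer face, and their values extend to a solution exactly if $u=u'$ and $v=v'$. Insert a crossover at each crossing, and tie consecutive copies of a variable together by two clauses expressing equality. Each clause or probe now uses the last copy on its edge. The incidence graph has become planar. Every old satisfying assignment extends to a new one in polynomial time, every new one restricts to an old one, and scores are preserved. We keep the names $\psi$ and $\sigma_0$.

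Next we build a graph $\Gamma_0$. A variable with $k$ occurrences becomes a cycle of length $2k+4$, labelled alternately by its two literals. Each occurrence gets its own vertex with the right label, in the cyclic order of the drawing. A clause with $k$ literals becomes a clique on $k$ vertices, matched to the vertices of its occurrences. A probe becomes one vertex, joined to the vertices of its readings. The graph $\Gamma_0$ is planar and has maximum degree at most three.

By a \textit{cover} we mean a vertex cover that contains all probes. A cover of $\Gamma_0$ contains at least half of each variable cycle, at least $k-1$ vertices of each clause clique of size $k$, and every probe. Let $p_0$ be the sum of these lower bounds. A cover of size $p_0$ selects one literal on each cycle. The vertex omitted from a clique forces its literal to be selected, so the selected literals satisfy $\psi$. Conversely, every satisfying assignment arises from such a cover.

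A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths \cite{Valiant}. Draw $\Gamma_0$ in this way and enlarge the drawing by the factor $4$. On each path choose one unit segment of one of the forms
\begin{align*}
&(\alpha,\beta)\text{ to }(\alpha+1,\beta),\quad\text{with }(\alpha,\beta)\equiv(2,0)\pmod 4,\\
&(\alpha,\beta)\text{ to }(\alpha,\beta+1),\quad\text{with }(\alpha,\beta)\equiv(0,2)\pmod 4.
\end{align*}
Replace it by the other two sides of the triangle with corners $(\alpha,\beta)$, $(\alpha+1,\beta)$ and $(\alpha,\beta+1)$. The residues modulo $4$ show that the paths stay internally disjoint and that $(\alpha+1,\beta+1)$ lies on no path.

Let $\Gamma$ be the subdivision of $\Gamma_0$ at all lattice points of the paths. Each path has a positive even number of inner vertices. Let $p$ be $p_0$ plus half the total number of inner vertices. The \textit{tag} of a reading is the neighbour of the probe on the corresponding path. The score of a cover of $\Gamma$ is the total value of the readings whose tag it contains.

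\begin{lem}\label{cover}
Every satisfying assignment $\sigma$ yields a cover $X_\sigma$ of $\Gamma$ with $p$ vertices that has the same score for all $t$. Every cover of $\Gamma$ with at most $p$ vertices scores at most as much as some satisfying assignment.
\end{lem}
\begin{proof}
Write each path as $u,q_1,\ldots,q_{2k},v$, where $u$ is the probe if one end is a probe. Given $\sigma$, take a corresponding cover of $\Gamma_0$ of size $p_0$. On each path add the $q_i$ with odd $i$ if $v$ is in this cover, and those with even $i$ otherwise. This gives $X_\sigma$.

Now let $X$ be a cover of $\Gamma$ with $|X|\le p$. It contains at least $k$ inner vertices of each path. Suppose it contains exactly $k$. Then $u\in X$ or $v\in X$, as the path has $2k+1$ edges. Also $q_1\in X$ implies $v\in X$, since the $k$ disjoint edges $q_2q_3,\ldots,q_{2k}v$ must be covered. Take the vertices of $X$ in $\Gamma_0$, and add $v$ for each path with more than $k$ inner vertices in $X$. This is a cover of $\Gamma_0$ of size at most $p_0$. In its assignment, every reading whose tag is in $X$ has a true literal. The claim follows as all values are non-negative.
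\end{proof}

\textbf{Step 3:} \textit{Wind the grid around $K_4$.}\\

Let $\mu$ be the number of edges of $\Gamma$ plus the number of probes, and put $Q=10\mu$. A vertex $z=(\alpha,\beta)$ of $\Gamma$ has the \textit{layer} $j_z=\alpha+\beta$ and the \textit{column} $\kappa_z=Q(\alpha-\beta)$. After a translation, we can choose a polynomially bounded integer $J$ and even integer $\delta\ge2Q$ such that always $2\le j_z\le J$ and $0\le\kappa_z\le\delta$. Let $h_z$ be the height of $z$ if it is a probe, and $0$ otherwise.

\textit{Row} $r$ consists of the layers $r-1$ and $r$. The vertices in one row have distinct columns. The ends of each edge of $\Gamma$ are consecutive by column in some row. This is clear for a grid edge. For an edge from $(\alpha+1,\beta)$ to $(\alpha,\beta+1)$ it holds in row $\alpha+\beta+2$, because $(\alpha+1,\beta+1)$ is not a vertex.

We define $\mu$ \textit{clients}. Each client $v$ has a row $r_v$, a column $\kappa_v$ and one or two \textit{owners}.
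\begin{itemize}
\item Each probe $z$ owns a client in row $j_z$ and column $\kappa_z$.
\item The two ends of each edge own a client in a row where they are consecutive, midway between their columns. If the edge joins a probe to a tag with threshold $\theta$, we shift the client by $\theta/2$ towards the tag.
\end{itemize}
A set of vertices of $\Gamma$ is a cover exactly if it contains an owner of every client.

Take $K_4$ on the vertices $1,2,3,4$. Give the edges $12,23,34,41$ the length $L=(2J+6)\delta$, and the edges $13,24$ the length $\delta$. We place the clients, and a \textit{foot} for each vertex of $\Gamma$, as follows.
\begin{itemize}
\item A client $v$ lies at distance $\lambda=r_v\delta+\kappa_v$ from $1$ along $12$ if $r_v$ is even, and from $3$ along $34$ if $r_v$ is odd.
\item The foot of $z$ lies at distance $\nu=(j_z+\frac12)\delta+\kappa_z$ from $2$ along $23$ if $j_z$ is even, and from $4$ along $41$ if $j_z$ is odd.
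\end{itemize}
Note that $2\delta\le\lambda\le(J+2)\delta$. There are two paths from a client to a foot that traverse no entire long edge. If $r_v-j_z$ is even, their lengths are $L-\lambda+\nu$ and $L+\lambda-\nu+\delta$. Otherwise their lengths are $L-\lambda+\nu+\delta$ and $L+\lambda-\nu$. In both cases the shorter one has length
\begin{equation}\label{dist}
L+\frac\delta2-\left|\kappa_v-\kappa_z+2\delta\left\lfloor\frac{r_v-j_z}{2}\right\rfloor\right|.
\end{equation}
Every other path has length at least $L+2\delta$, so \eqref{dist} is the distance. The floor vanishes exactly if $z$ is in row $r_v$.

Since $K_4$ is cubic, $H$ contains a subdivision of it. We spread the six lengths evenly over the edges of the six paths. All other edges of $H$ get the length $2L$, which preserves \eqref{dist}. We subdivide so that all clients and feet are vertices. Let $M$ be the total length of this network. To the foot of each $z$ we attach a leaf, also called $z$, by an edge of length $M+h_z$. The clients get weight $1$ and all other vertices weight $0$.

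A point on a new pendant edge can be moved to its leaf without loss. Any other point is within distance $M$ of all clients and can be replaced by an arbitrary new leaf. In both versions it thus suffices to consider sets $X$ of new leaves.

Let $\rho_v\le Q$ be half the column difference of the owners of $v$, with $\rho_v=0$ for a single owner. Put
\[
\varepsilon(v,z)=d(v,z)-\left(M+L+\frac\delta2-\rho_v\right).
\]
Up to an additive constant, $F(X)$ equals $F_0(X)=\sum_v\max_{z\in X}\varepsilon(v,z)$, where $v$ runs over the clients. From \eqref{dist} we get the following values.
\begin{itemize}
\item If $z$ owns $v$ and $v$ is not shifted, then $\varepsilon(v,z)=h_z$. If $v$ is shifted, the value is $h_z-\theta/2$ for the probe and $\theta/2$ for the tag. All these values lie in $[-2,4]$.
\item If $z$ does not own $v$, then $\varepsilon(v,z)\le6-Q<-2$. Indeed, the absolute value in \eqref{dist} is at least $\rho_v+Q-2$ if $z$ is in row $r_v$, and at least $\delta\ge\rho_v+Q$ otherwise.
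\end{itemize}
Hence $F_0(X)\ge-2\mu$ for a cover, while $F_0(X)\le4(\mu-1)+6-Q<-2\mu$ for any other set.

Let $X$ be a cover. An unshifted edge client contributes $0$ to $F_0(X)$, and the client owned by a probe $z$ alone contributes $h_z$. A shifted client of $z$ contributes $h_z-\theta/2$, plus $\max\{\theta-h_z,0\}$ if its tag is in $X$. So $F_0(X)$ is the score of $X$ plus a term that does not depend on $X$.

Put $S=X_{\sigma_0}$. By Lemma \ref{cover}, $S$ is a $p$-maxian exactly if $\sigma_0$ has maximum score among the satisfying assignments. We start with $t=0$, let the $m$ edges of length $M+t_i$ vary in $[M,M+4]$, and fix all other lengths. By Lemma \ref{score}, this inverse problem is feasible if and only if $\varphi$ is a yes-instance. For $m=0$ nothing varies, and some set is better than $S$ if and only if $\varphi$ is satisfiable. After scaling by a constant that depends on $H$, all data are polynomially bounded integers. Together with Propositions \ref{finite} and \ref{member}, this proves the following result.

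\begin{theo}\label{hard}
Let $H$ be a fixed connected graph with a $K_4$ minor. Consider the networks obtained from $H$ by subdividing edges and attaching leaves, with weights in $\{0,1\}$ and $p$ part of the input. In both the vertex and the absolute version:
\begin{enumerate}
\item[(i)] Finding a $p$-maxian is strongly $NP$-hard, and recognizing one is strongly co$NP$-complete.
\item[(ii)] Feasibility of the inverse $p$-maxian problem with variable edge lengths is $\Sig$-complete, even if only pendant edges may be modified.
\end{enumerate}
\end{theo}

A sufficiently large budget turns (ii) into hardness under each of the four cost functions. The inverse problem with variable weights is co$NP$-hard by (i), since its bounds may forbid all changes. This completes the dichotomy stated in the introduction.

Two more consequences hold for the vertex version. First, adding all missing edges with a large fixed length changes no distance between vertices. So Theorem \ref{hard} also holds on complete graphs, and hence on block graphs and interval graphs with arbitrary lengths. Second, part (i) holds on subdivisions of $K_4$ without any leaves. Take $m=0$, use the feet as facilities, and put $M=0$ in the definition of $\varepsilon$. Every vertex other than a foot is within distance $L-\delta$ of every client. It therefore satisfies the bound for non-owners, and the rest of the proof is unchanged.

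\section{Conclusion}

On a series-parallel network, the essential facilities of a solution form a single point, a pair or a triangulated polygon. This gives a polynomial algorithm for every $p$ and an optimality criterion that is linear in the weights. Among classes closed under subdividing edges and attaching leaves, optimality can be tested in polynomial time only for classes of series-parallel graphs, unless $P=NP$. We have not tried to optimize the running times, and faster algorithms on cacti would be of interest. We also leave open whether the absolute version is hard on subdivisions of $K_4$ without leaves.

\end{document}
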